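# On the Overconfidence of Maximum-Likelihood Aggregation in Correctly Specified Crowds of Weak One-Coin Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based label aggregators are overconfident in practice, and a wrong model is the natural suspect. We prove that overconfidence arises even when the model is exactly right. We consider the one-coin Dawid–Skene model with any fixed number of balanced classes, random assignment, individually weak annotators, and a number of annotators proportional to the number of items. The likelihood is maximized over weak annotators. For every positive annotator-to-item ratio and signal strength, every approximate global maximizer is asymptotically overconfident at every confidence level, on the items it was fitted to. If it reports odds $x>1$ between two classes, the true odds are at most $x^\tau$ for a fixed $\tau<1$. The likelihood is not concave, and we assume nothing about its landscape. The proof combines ultrametricity from spin glass theory with a reflection inequality. We also show that temperature scaling is asymptotically exact on held-out items, and that the temperature can be computed without gold labels whenever the fitted vote is not worse than chance.

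## 1 Introduction

Crowdsourcing turns several unreliable answers into one label. The usual aggregators fit a model of the annotators to their answers and return a posterior distribution for each item. Users rely on these probabilities to decide which labels to trust, so they should agree with observed frequencies.

Singer et al. (2026) found that they do not. On 39 datasets annotated by humans, Majority Vote is underconfident, whereas Dawid–Skene and other model-based methods are overconfident. Their theory covers weighted vote shares and the Bayes aggregator with known parameters, which is calibrated. It does not cover fitted models. This leaves a basic question: would the overconfidence disappear if the annotators really followed the model?

We show that it would not. There are two difficulties. The likelihood may have many distant near-maximizers. Moreover, an aggregator labels the same items that it is fitted to, so each item helps to choose the parameters that will judge it.

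**Contributions**

1. For weak one-coin annotators and balanced classes in the proportional regime, we prove that maximum likelihood overstates the odds of the preferred class in every pair of classes (Theorem 1). This holds at all positive ratios and signal strengths.
2. In the same regime, every confidence bin holding a nonvanishing fraction of the items lies below the diagonal of the reliability diagram (Corollary 1).
3. We give a closed-form temperature for held-out items that uses no gold labels. It is valid when the fitted vote is not worse than chance (Proposition 1).

## 2 Related work

**Label aggregation.** The model is due to Dawid and Skene (1979). Its theory mostly concerns label accuracy and parameter recovery (Karger et al., 2014; Zhang et al., 2016). Schmidt and Zdeborová (2020) study Bayes-optimal inference in a weak-annotator scaling close to ours. Balasubramanian et al. (2026) study failures caused by dependent annotators, which our model excludes.

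**Calibration.** Temperature scaling comes from Guo et al. (2017). The closest result to ours is that of Bai et al. (2021): well-specified logistic regression is overconfident on fresh data when the ratio of dimension to sample size is small and positive. Clarté et al. (2023) compute calibration curves in related supervised models. For empirical risk minimizers, both rely on convexity. Ghorbani et al. (2019) show that variational inference can report information that the data do not contain. Hanada and Futami (2026) recalibrate a fixed binary predictor from noisy annotations. Proposition 1 adapts an idea of Balasubramanian et al. (2011), who fit a Gaussian mixture to unlabeled linear scores.

**Nonconvex estimation.** Vilucchio et al. (2025) obtain exact asymptotics for nonconvex linear models under a stability condition. We avoid such a condition by using the ultrametricity theorem of Panchenko (2013a). The diffusion in our proof is the classical description of local fields in spin glasses (Sommers and Dupont, 1984). Our Gaussian comparison follows the interpolation approach to universality (see Montanari and Saeed, 2022). The new step is a calibration inequality that holds for all these diffusions, so that we never need to identify the right one.

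## 3 Problem setting

**Preliminaries.** Fix $K\ge2$. The labels $Y_1,\dots,Y_n$ are independent and uniform on $[K]=\{1,\dots,K\}$. Each of $R$ annotators is asked about each item independently with probability $p=p_n\in(0,1]$. Given the labels, the answers are independent, with
$$
\mathbb P(Y_{ir}=k\mid Y_i)=\frac{\exp(w_r^\star\,\mathbb I\{k=Y_i\})}{e^{w_r^\star}+K-1}.
$$
This is the *one-coin* model: each annotator has an accuracy and errs uniformly.

Let $H=\{u\in\mathbb R^K:\sum_k u_k=0\}$, $\bar e_k=e_k-\mathbf 1/K$, and $c=|\bar e_k|^2=1-1/K$. For $u\in H$, put
$$
q(u)_k=\frac{e^{u_k}}{\sum_j e^{u_j}},\qquad \ell(u)=\log\Big(\frac1K\sum_k e^{u_k}\Big)\ge0 .
$$
Set $x_{ir}=\bar e_{Y_{ir}}$ if $r$ was asked about $i$, and $x_{ir}=0$ otherwise. Under parameters $w$, the posterior of item $i$ is the point $q(u_i(w))$ of the simplex $\Delta_K$, where $u_i(w)=\sum_r w_rx_{ir}$. If annotator $r$ gives $d_r$ answers, the log-likelihood per item is, up to a constant,
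$$
\Lambda_n(w)=\frac1n\sum_i\ell(u_i(w))-\frac1n\sum_r d_r\,\ell(w_r\bar e_1).
$$

**Assumption A.** For some $\delta,\lambda\in(0,\infty)$ and some sequence $\kappa_n\to0$,
$$
\frac Rn\to\delta,\qquad \frac pK\,|w^\star|^2\to\lambda,\qquad \max_r|w_r^\star|=o(\kappa_n).
$$

The constant $\lambda$ measures the total signal per item. For example, the mean number $pR$ of answers per item may grow arbitrarily slowly, with weights of order $(pR)^{-1/2}$. Adversarial annotators are allowed.

**Definition 1 (Approximate MLE).** An approximate maximum likelihood estimator is any random $\widehat w\in[-\kappa_n,\kappa_n]^R$ such that $\Lambda_n(\widehat w)$ is within $o_{\mathbb P}(1)$ of the maximum over this box.

This includes the exact maximizer. It also includes maximizers smoothed with a fixed number of pseudo-counts, since smoothing changes the objective on the box by a constant plus $O(\kappa_n)$.

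**Probabilistic calibration.** Let $Q_i=q(u_i(\widehat w))$, and let $\nu_n$ be the empirical distribution of the pairs $(Y_i,Q_i)$. It determines the reliability diagram of the dataset.

**Definition 2 (Limit law).** A limit law is a possibly random probability measure $\nu$ to which $\nu_n$ converges in distribution along a subsequence. It is *calibrated* if, almost surely, $\nu(Y=k\mid Q)=Q_k$ for all $k$.

Limit laws exist because $[K]\times\Delta_K$ is compact.

## 4 Theoretical analysis of the calibration of maximum likelihood

**Theorem 1.** *There is $c_K\in(0,1/2]$, depending only on $K$, with the following property. Under Assumption A, put*
$$
\tau=1-c_K\,\frac{\delta\min(\lambda,1)}{1+\lambda+\delta}.
$$
*Let $\nu$ be any limit law of any approximate MLE. Almost surely, $Q$ has a density on $\Delta_K$ under $\nu$, and for $\nu$-almost every $Q$,*
$$
\nu(Y=j\mid Q)\le\Big(\frac{Q_j}{Q_k}\Big)^{\tau}\nu(Y=k\mid Q)\qquad\text{whenever }Q_j>Q_k. \tag{1}
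$$

A calibrated aggregator would satisfy (1) with equality and exponent $1$.

For an interval $B$, consider the items whose confidence $\max_kQ_{ik}$ lies in $B$. Let $\operatorname{conf}(B)$ be their mean confidence and $\operatorname{acc}(B)$ the accuracy of their aggregated labels.

**Corollary 1.** *In the setting of Theorem 1, for every $\alpha\in(0,1]$ there is $\eta>0$, depending only on $(\alpha,K,\lambda,\delta)$, such that for every fixed interval $B$,*
$$
\mathbb P\big(B\text{ holds at least }\alpha n\text{ items and }\operatorname{conf}(B)-\operatorname{acc}(B)<\eta\big)\to0 .
$$

Taking $B=[0,1]$ shows that the Expected Calibration Error stays bounded away from zero, whatever the binning.

**Interpretation.** The ratio $\delta$ is the number of answers per item divided by the number of answers per annotator. Growing the dataset does not remove the overconfidence if the crowd grows with it.

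The same model also produces the opposite behavior of Majority Vote. Suppose that $\sqrt{p/(KR)}\sum_rw_r^\star$ has a positive limit. By the central limit theorem, the accuracy of Majority Vote tends to a value above $1/K$, while its vote shares tend to $1/K$. Both directions of miscalibration reported by Singer et al. therefore occur in one correctly specified crowd.

The proof also gives Theorem 1 for the Gaussian mixture of Appendix A.2, with no box constraint. For $K=2$, this is the classical symmetric two-component mixture.

**Idea of the proof.** Remove one item. The remaining data leave a family of competing parameter vectors, which becomes organized as a tree after a negligible perturbation. The scores that these vectors give to the removed item form a branching Gaussian walk. Putting the item back favors the branches whose scores are more spread out. A reflection argument shows that a score selected in this way carries at most as much evidence as the same score on a fresh item. Finally, the likelihood cannot improve when the weights are scaled up, and this forces overconfidence even on fresh items.

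## 5 Temperature scaling without gold labels

The selection effect disappears if an item is scored with weights fitted on other items.

**Algorithm 1 (Held-out temperature scaling).** Split the items into a fixed number of equal folds. For each fold $J$:

1. Fit $w$ on the other folds and set $\sigma_n^2=p|w|^2/K$.
2. Compute
$$
\widehat\tau=\frac1{\sigma_n^2\sqrt c}\Big(\frac1{|J|}\sum_{i\in J}|u_i(w)|^2-(K-1)\sigma_n^2\Big)_+^{1/2}.
$$
3. Return $q(\widehat\tau\,u_i(w))$ for $i\in J$.

**Proposition 1.** *Under Assumption A, let $w\in[-\kappa_n,\kappa_n]^R$ be independent of the items in $J$, where $|J|\to\infty$. Suppose that $\sigma_n$ and $1/\sigma_n$ are bounded in probability, and put $\tau_n=\langle w,w^\star\rangle/|w|^2$.*

*Then all limit laws of $(Y_i,q(\tau_nu_i(w)))_{i\in J}$ are calibrated, and $\widehat\tau-|\tau_n|\to0$ in probability. Hence the output on $J$ has only calibrated limit laws if $\tau_n\ge-o_{\mathbb P}(1)$.*

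*An approximate MLE on the other folds satisfies the conditions on $\sigma_n$. It also satisfies $\tau_n\le\tau+o_{\mathbb P}(1)$, with $\tau$ computed for those folds.*

The sign condition says that the fitted vote is not worse than chance. For $K=2$, some such condition is necessary, because $w^\star$ and $-w^\star$ generate the same distribution of answers.

## 6 Conclusion

**Contributions.** In a large crowd of weak one-coin annotators, fitting the correct model by maximum likelihood is enough to cause overconfidence at every level. Overconfidence alone is therefore not evidence that annotators are dependent. When the fitted vote is not worse than chance, holding items out and rescaling removes the effect without gold labels.

**Limitations.** The results are asymptotic, and we do not claim that $\tau$ is sharp. The proof uses the symmetry between classes, so it does not cover general confusion matrices or unbalanced classes. The box excludes fits in which one annotator dominates. An EM run is covered only if it reaches an approximate global maximum in this box.

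## Appendix

Throughout, $g$ is a standard Gaussian vector in $H$, and $P_a\varphi(x)=\mathbb E\varphi(x+\sqrt a\,g)$. Gradients are taken in $H$, so their coordinates $\partial_k\varphi$ sum to zero. "Symmetric" means invariant under permutations of the coordinates. Put
$$
V_{\mu,\sigma}=\mu\bar e_1+\sigma g,\qquad I(u)=\sum_kq(u)_k\log\big(Kq(u)_k\big),\qquad f(u)=\langle u,\nabla\ell(u)\rangle=\ell(u)+I(u).
$$

### A.1 Inequalities for cascade laws

Call $S\subseteq[K]$ a *top set* of $x$ if $x_j\ge x_k$ for all $j\in S$ and $k\notin S$. Call a smooth symmetric function $\varphi$ with bounded gradient *gap-increasing* if $\sum_{k\in S}\partial_k\varphi(x)\ge0$ for every $x$ and every top set $S$ of $x$.

For $\ell$, this sum is $\sum_{k\in S}(q_k-1/K)$. For $I$, it is the covariance of $x_k$ and $\mathbb I\{k\in S\}$ when $k\sim q(x)$. Both are nonnegative, so $\ell$, $I$ and $f$ are gap-increasing. The next lemma is a form of the comparison principle for gaps between Brownian particles (see Sarantsev, 2019).

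**Lemma 1.** *If $\varphi$ is gap-increasing, so is $P_a\varphi$. Moreover, for $\mu\ge0$,*
$$
\mathbb Ef(V_{\mu,\sigma})\ge c\sigma^2-(1+\log K)(\sigma^2-\mu)_+ . \tag{2}
$$

*Proof.* Write $h_S(a,x)=\sum_{k\in S}\partial_kP_a\varphi(x)$. Let $m_l$ be its infimum over $a\ge0$, $x\in H$, and top sets $S$ of $x$ of size $l$. These infima are finite, and $m_0=m_K=0$.

Fix such $a,x,S$ with $0<l<K$. Run a Brownian motion $B$ from $x$ until time $a$, or until a coordinate $j\in S$ first ties with a coordinate $k\notin S$. The process $h_S(a-b,B_b)$ is a bounded martingale. If no tie occurs, its final value is nonnegative. At a tie, symmetry gives
$$
h_S=\tfrac12\big(h_{S\setminus\{j\}}+h_{S\cup\{k\}}\big),
$$
and both sets on the right are top sets. Thus $m_l\ge\min\{0,(m_{l-1}+m_{l+1})/2\}$. If $\min_lm_l$ were negative, the smallest minimizing index would violate this inequality. This proves the first claim.

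When $\mu=\sigma^2$, the posterior of a uniform $Y$ given $V=\mu\bar e_Y+\sigma g$ is $q(V)$. Hence $\mathbb Ef(V)=\mathbb E\langle V,e_Y\rangle=c\sigma^2$. The derivative of $\mathbb Ef(V_{\mu,\sigma})$ in $\mu$ is $\partial_1P_{\sigma^2}f(\mu\bar e_1)$. It is nonnegative for $\mu\ge0$ by the first claim. It is at most $1+\log K$, since
$$
\partial_1f=q_1-\frac1K+q_1\Big(\log q_1-\sum_kq_k\log q_k\Big).
$$
This gives (2). ∎

We now define the laws that describe one item inside the fit. Choose $0=a_0<\dots<a_m=\sigma^2$ and $0\le\gamma_1\le\dots\le\gamma_m$. Set $\Phi_{\sigma^2}=\ell$. Going backwards, define for $a\in[a_{l-1},a_l)$
$$
\gamma(a)=\gamma_l,\qquad \Phi_a=\gamma_l^{-1}\log P_{a_l-a}\,e^{\gamma_l\Phi_{a_l}}, \tag{3}
$$
with $\Phi_a=P_{a_l-a}\Phi_{a_l}$ if $\gamma_l=0$. Each $\Phi_a$ is symmetric and smooth with bounded derivatives. It is convex by Hölder's inequality. With $Y$ uniform, let
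$$
dU_a=\gamma(a)\nabla\Phi_a(U_a)\,da+dB_a,\qquad U_0=\mu\bar e_Y .
$$
On each interval this is a Doob transform. Its transition density from $(a_{l-1},x)$ to $(a_l,y)$ is the Gaussian density multiplied by
$$
\exp\big(\gamma_l(\Phi_{a_l}(y)-\Phi_{a_{l-1}}(x))\big). \tag{4}
$$
Let $\mathcal P(\mu,\sigma)$ be the set of all resulting laws of $(Y,Q)$, where $Q=q(U_{\sigma^2})$. We call them *cascade laws*.

**Lemma 2.** *For every law in $\mathcal P(\mu,\sigma)$:*

*(i) inequality (1) holds with exponent $\mu_+/\sigma^2$;*

*(ii) $\mathbb EI(U_{\sigma^2})\ge\mathbb EI(V_{\mu,\sigma})$;*

*(iii) $U_{\sigma^2}$ has a density whose squared $L^2$ norm is at most $C_K\sigma^{-(K-1)}$.*

*Proof.* (i) Let $\rho_y$ be the density of $U_{\sigma^2}$ given $Y=y$. Multiplying the factors (4) gives
$$
\rho_y(u)=C\,e^{\gamma_m\ell(u)}\,e^{-|u-\mu\bar e_y|^2/(2\sigma^2)}\;\mathbb E[W\mid B_0=\mu\bar e_y,\ B_{\sigma^2}=u],
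$$
where $C$ does not depend on $y$ and
$$
W=\exp\Big(-\sum_{l=1}^{m-1}(\gamma_{l+1}-\gamma_l)\Phi_{a_l}(B_{a_l})\Big).
$$
Suppose that $u_j>u_k$, and let $u'$ be $u$ with these two coordinates exchanged. By symmetry, $\rho_k(u)=\rho_j(u')$.

Start $B$ at $\mu\bar e_j$ and put $D_l=\langle B_{a_l},e_j-e_k\rangle/\sqrt2$. Condition on the component of $B$ orthogonal to $e_j-e_k$, which is independent of $D$, and on $|D_m|=(u_j-u_k)/\sqrt2$. The endpoints $u$ and $u'$ correspond to the two signs of $D_m$. Each $\Phi_{a_l}$ is even and convex in $D_l$. Therefore $W$ is a nonincreasing function of the moduli $|D_l|$.

Put $b_l=|D_{l-1}||D_l|/(a_l-a_{l-1})$. The joint density of the intermediate moduli is a product of one-variable factors and of the factors $\cosh b_l$. Its logarithm has nonnegative mixed derivatives. By the FKG inequality for such densities (Karlin and Rinott, 1980), nondecreasing functions of the moduli are nonnegatively correlated.

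Given the moduli, the products of consecutive signs are independent with means $\tanh b_l$. Hence
$$
\mathbb E[\operatorname{sign}D_m\mid\text{moduli}]=\operatorname{sign}(\mu)\prod_{l=1}^m\tanh b_l. \tag{5}
$$
If $\mu>0$, this is nondecreasing in the moduli, so $\operatorname{Cov}(W,\operatorname{sign}D_m)\le0$. Equivalently, $\mathbb E[W\mid D_m>0]\le\mathbb E[W\mid D_m<0]$. Averaging over the orthogonal component gives
$$
\rho_j(u)/\rho_k(u)\le e^{\mu(u_j-u_k)/\sigma^2}.
$$
If $\mu\le0$, then (5) gives $\mathbb E[W\operatorname{sign}D_m]\le0$, and so $\rho_j(u)\le\rho_k(u)$.

(ii) By Itô's formula,
$$
\mathbb EI(U_{\sigma^2})-\mathbb EI(V_{\mu,\sigma})=\mathbb E\int_0^{\sigma^2}\gamma(a)\,\langle\nabla\Phi_a,\nabla P_{\sigma^2-a}I\rangle(U_a)\,da.
$$
Since $\Phi_a$ is symmetric and convex, the coordinates of $\nabla\Phi_a(x)$ are ordered like those of $x$. Up to a multiple of $\mathbf 1$, this gradient is thus a nonnegative combination of indicators of top sets of $x$. The integrand is nonnegative by Lemma 1.

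(iii) For $a>0$, the density $\rho$ of $U_a$ is smooth with Gaussian tails. On each time interval, the Fokker–Planck equation and Nash's inequality give
$$
\frac d{da}\int\rho^2=-\int|\nabla\rho|^2-\gamma(a)\int\rho^2\Delta\Phi_a\le-C_K^{-1}\Big(\int\rho^2\Big)^{1+2/(K-1)} .
$$
Integrating this inequality proves the bound. ∎

### A.2 Reduction to a Gaussian crowd

Rescale by setting
$$
\omega=\sqrt{p/K}\,w,\qquad z_{ir}=\sqrt{K/p}\,x_{ir},\qquad \theta_r=\sqrt{Kp}\,\frac{e^{w_r^\star}-1}{e^{w_r^\star}+K-1}.
$$
Then $u_i=\sum_r\omega_rz_{ir}$. Uniformly in $r$, we have $\theta_r=(1+o(1))\sqrt{p/K}\,w_r^\star$, so $|\theta|^2\to\lambda$. Given $Y_i$, the vector $z_{ir}$ has mean $\theta_r\bar e_{Y_i}$ and covariance $\mathrm{Id}_H+o(1)$. In the *Gaussian crowd*, we instead take $z_{ir}=\theta_r\bar e_{Y_i}+g_{ir}$, with independent copies $g_{ir}$ of $g$.

In both crowds, $N_n=\sup_{|\omega|\le1}n^{-1}\sum_i|u_i|$ satisfies
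$$
\limsup_n\mathbb EN_n\le C_K\sqrt{1+\lambda+\delta}. \tag{6}
$$
Indeed, each coordinate of $u_i$ has absolute mean $O_K(1+|\theta|)$. Symmetrization and contraction bound the expected uniform deviation of its absolute value by $O_K(\sqrt{R/n})$.

For a continuous $\psi$ on $[K]\times\Delta_K$, put $L^\psi(y,u)=\ell(u)+\psi(y,q(u))$. Call $\psi$ *polynomial* if it is polynomial in $q$. In that case $L^\psi$ has bounded first and second derivatives.

Write $\omega=t\theta/|\theta|+sv$, where $s\ge0$ and $v$ is a unit vector orthogonal to $\theta$. We always associate with $(t,s)$ the values
$$
\mu=t\sqrt\lambda,\qquad\sigma^2=t^2+s^2.
$$
In the Gaussian crowd, define
$$
G_n(t,s;\psi)=\mathbb E\max_v\frac1n\sum_iL^\psi(Y_i,u_i).
$$
This function is convex in $\psi$ and 1-Lipschitz for the supremum norm. For polynomial $\psi$, it is Lipschitz in $(t,s)$ uniformly in $n$, by (6). Every subsequence therefore has a further subsequence along which $G_n$ converges, for every $\psi$ and locally uniformly in $(t,s)$, to some $G$. We work along such a subsequence. Our final bounds do not involve $G$, so they hold along the full sequence.

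**Lemma 3.** *For polynomial $\psi$ and bounded Lipschitz $\chi$, in the original crowd,*
$$
\max_{\|w\|_\infty\le\kappa_n}\Big\{\Lambda_n(w)+\frac1n\sum_i\psi(Y_i,q(u_i))+\chi(t,s)\Big\}
$$
*converges in probability to*
$$
M(\psi,\chi)=\max_{t,s}\{G(t,s;\psi)-c\sigma^2/2+\chi(t,s)\}.
$$

*Proof.* **The penalty.** On the box, $\ell(w_r\bar e_1)=(1+O(\kappa_n))\,cw_r^2/(2K)$. Moreover,
$$
\Big|\sum_r(d_r/n-p)w_r^2\Big|\le\kappa_n|w|\Big(\sum_r(d_r/n-p)^2\Big)^{1/2}=\kappa_n|\omega|\,O_{\mathbb P}(1).
$$
The second term of $\Lambda_n$ is therefore $(1+o(1))c|\omega|^2/2+o_{\mathbb P}(1)|\omega|$, uniformly on the box. By (6), maximizers have $|\omega|=O_{\mathbb P}(1)$. It suffices to use the quadratic penalty and to restrict to $|\omega|\le A$, for every large fixed $A$.

**Replacing the items.** Take an $\eta$-net of this restricted box, with at most $(3A/\eta)^R$ points. Replace the maximum of the objective $F$ by $(\beta n)^{-1}\log\sum_{\text{net}}e^{\beta nF}$. In either crowd, the expected absolute error is $O(\eta+\beta^{-1}\log(3A/\eta))$.

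Adding one item changes this soft maximum by $(\beta n)^{-1}\log Z$. Here $Z=\langle e^{\beta L^\psi(Y,u)}\rangle$, and $\langle\cdot\rangle$ averages over a probability measure on the net that is independent of the item.

In the original crowd, the summands of $u$ are bounded by $\kappa_n$, and the mean and variance of $u$ are bounded. In both crowds, each exponential moment of $|u|$ is therefore uniformly bounded. Also, $Z$ is bounded away from zero. Thus $\mathbb E(\log Z)^2=O(1)$, and the Efron–Stein inequality shows that the soft maximum has variance $O(1/n)$.

The same bounds allow us to truncate $L^\psi$ and then replace the logarithm by a polynomial, with arbitrarily small uniform error in $\mathbb E\log Z$. The $k$-th moment of the truncated $Z$ involves only $Y$ and the scores at $k$ points of the net. By the Lindeberg central limit theorem given $Y$, its values in the two crowds differ by $o(1)$, uniformly over these points. Replacing the $n$ items one at a time therefore changes the expected soft maximum by $o(1)$. Now let $\beta\to\infty$ and then $\eta\to0$.

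**Removing the box.** In the coordinates $\omega$, the box has half-width $b_n=\kappa_n\sqrt{p/K}$. We have $\|\theta\|_\infty=o(b_n)$, which also implies $b_n\sqrt R\to\infty$.

The Gaussian crowd is invariant under rotations that fix $\theta$. We may therefore choose a maximizer over the ball whose direction $v$ is uniform. Since $\mathbb E\sum_rv_r^4=O(1/R)$, clipping this maximizer to the box moves it by $O(1/(Rb_n^2))$ in expected squared distance. By (6), the value changes by $o_{\mathbb P}(1)$.

Finally, for each fixed $(t,s)$, the Gaussian maximum over $v$ concentrates around $G_n$, by the soft-maximum argument above. A finite grid in $(t,s)$ completes the proof. ∎

### A.3 One item inside the fit

We use three results from Panchenko (2013b). Let $v^1,v^2,\dots$ be independent samples from a random probability measure $\langle\cdot\rangle$ on a unit ball, with overlaps $O_{ij}=v^i\cdot v^j$. The *Ghirlanda–Guerra identities* state that
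$$
\mathbb E\langle F\,O_{1,k+1}^j\rangle=\frac1k\,\mathbb E\langle F\rangle\,\mathbb E\langle O_{12}^j\rangle+\frac1k\sum_{i=2}^k\mathbb E\langle F\,O_{1i}^j\rangle
$$
for all $j\ge1$, $k\ge2$, and bounded functions $F$ of the overlaps of the first $k$ samples.

**(F1) Perturbation** (Theorem 3.2). Add $n^{1/3}\sum_j2^{-j}\xi_jh_j(v)$ to a random Hamiltonian on the unit sphere. The $h_j$ are independent centered Gaussian processes with covariances $(v\cdot v')^j$, and the $\xi_j$ are independent and uniform on $[1,2]$. Suppose that the log-partition function has variance $O(n)$, uniformly over $\xi\in[0,3]^{\mathbb N}$. Then the absolute error in each identity, averaged over $\xi$, tends to zero. The theorem is written for the hypercube, but its proof uses only the constant self-overlap. Chen (2013) applies this method on the sphere.

**(F2) Tree structure** (Theorems 2.13–2.17). The off-diagonal entries of a limiting overlap array that satisfies the identities are a limit in distribution of those of finite Ruelle probability cascades. Such a cascade puts random weights $\pi_\alpha$ on the leaves of a tree of depth $d$. It has parameters $0<\zeta_1<\dots<\zeta_d<1$ and $0=o_0<\dots<o_d\le1$. Leaves whose paths share $l$ edges have overlap $o_l$.

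**(F3) Recursion** (Theorem 2.9). Put independent standard Gaussian marks on the edges. Let $X_d$ be a function of the marks along a path, bounded below and with $\mathbb Ee^{X_d}<\infty$. Then $\mathbb E\log\sum_\alpha\pi_\alpha e^{X_d(\alpha)}=X_0$, where $X_{l-1}=\zeta_l^{-1}\log\mathbb E_le^{\zeta_lX_l}$ and $\mathbb E_l$ integrates the $l$-th mark.

**Lemma 4.** *For polynomial $\psi$ there are $C,\varepsilon_0>0$, depending only on $K$ and $\psi$, such that for $t\ne0$, $s>0$ and $0<\varepsilon\le\varepsilon_0$,*
$$
G(t,s;\varepsilon\psi)-G(t,s;0)\le\varepsilon\sup_{\nu\in\mathcal P(\mu,\sigma)}\nu(\psi)+C\varepsilon^2(1+1/|t|).
$$

*Proof.* Fix $\beta>0$. On the sphere of directions $v$, with its uniform probability measure, consider the Hamiltonian $\beta\sum_iL^{\varepsilon\psi}(Y_i,u_i)$ plus the perturbation of (F1). Let $A_n(\varepsilon)$ be its expected log-partition function divided by $\beta n$.

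By Jensen's inequality, the perturbation changes $A_n$ by $O(n^{-1/3})$. A cap of radius $\eta$ has measure at least $(\eta/3)^R$. Together with (6), this gives
$$
\lim_{\beta\to\infty}\limsup_n\sup_\xi|A_n(\varepsilon)-G_n(t,s;\varepsilon\psi)|=0. \tag{7}
$$

Fix $\varepsilon$, and let $\langle\cdot\rangle$ be the Gibbs measure without the last item. The score of this item is
$$
u(v)=t|\theta|\bar e_Y+t\,g_0+s\sum_rv_rg_{nr},
$$
where $g_0=\sum_r\theta_rg_{nr}/|\theta|$ is independent of the other terms. Keeping this Gibbs measure fixed, define
$$
\Pi_n(b)=\beta^{-1}\mathbb E\log\big\langle e^{\beta L^{b\psi}(Y,u(v))}\big\rangle.
$$
Since the items are exchangeable, $A_n'(\varepsilon)=\Pi_n'(\varepsilon)$.

**Step 1: a curvature bound that does not depend on $\beta$.** Write $L=L^{b\psi}$. Let $\langle\cdot\rangle_b$, $\operatorname{Var}_b$ and $\operatorname{Cov}_b$ refer to the measure tilted by $e^{\beta L}$. Then $\Pi_n''(b)=\beta\,\mathbb E\operatorname{Var}_b\psi$. Gaussian integration by parts in $g_0$ gives
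$$
\mathbb E\big[g_0\cdot\langle\nabla L\rangle_b\big]=t\,\mathbb E\big[\langle\Delta L\rangle_b+\beta\operatorname{tr}\operatorname{Cov}_b(\nabla L)\big].
$$
Hence $\beta\,\mathbb E\operatorname{tr}\operatorname{Cov}_b(\nabla L)\le C(1+1/|t|)$.

The gradient $\nabla L$ equals $q-\mathbf 1/K$ plus $b$ times a polynomial in $q$. For small $\varepsilon_0$ and $0\le b\le\varepsilon_0$, it follows that
$$
|\nabla L(u)-\nabla L(u')|\ge\tfrac12|q(u)-q(u')|.
$$
As $\psi$ is Lipschitz in $q$, we get $\operatorname{Var}_b\psi\le C\operatorname{tr}\operatorname{Cov}_b(\nabla L)$. Therefore
$$
A_n'(\varepsilon)\le\Pi_n'(0)+C\varepsilon(1+1/|t|). \tag{8}
$$

**Step 2: reduction to a cascade.** We claim that
$$
\limsup_n\mathbb E_\xi\Pi_n'(0)\le\sup_{\nu\in\mathcal P(\mu,\sigma)}\nu(\psi). \tag{9}
$$
The variance condition in (F1) follows from the Efron–Stein inequality, as in Lemma 3, and from Gaussian concentration for the perturbation.

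Suppose that (9) fails. Since $|\Pi_n'(0)|\le\|\psi\|_\infty$, along a subsequence it fails by a fixed margin on sets of $\xi$ whose probabilities are bounded below. By (F1), we can choose $\xi^{(n)}$ in these sets so that the errors in all the identities with monomial $F$ tend to zero. Along a further subsequence, the overlap arrays converge, and their limit satisfies the identities.

Now
$$
\Pi_n'(0)=\mathbb E\,\frac{\langle\psi\,e^{\beta\ell}\rangle}{\langle e^{\beta\ell}\rangle},
$$
and the denominator is at least $1$. Truncate $\ell$ and approximate $1/x$ by a polynomial. This approximates $\Pi_n'(0)$, uniformly in the Gibbs measure, by expectations of continuous functions of $t|\theta|$ and of finitely many overlaps. By (F2), the limit of $\Pi'_n(0)$ is a limit of the same quantity for finite cascades, with self-overlaps equal to $1$.

For such a cascade, the score is $\mu\bar e_Y$ plus independent Gaussian increments of three kinds:

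- one of variance $t^2$, shared by all leaves;
- one of variance $s^2(o_l-o_{l-1})$ for the edge at level $l$;
- one of variance $s^2(1-o_d)$, integrated inside $\langle\cdot\rangle$.

The variances sum to $\sigma^2$. By (F3), the corresponding function $\Pi(b)$ is computed by recursion (3), with terminal value $L^{b\psi}$ and parameters $0,\beta\zeta_1,\dots,\beta\zeta_d,\beta$. A step of zero variance is omitted. Differentiating the recursion at $b=0$ averages $\psi$ under the kernels (4). Thus $\Pi'(0)=\nu(\psi)$ for some $\nu\in\mathcal P(\mu,\sigma)$. This contradicts the fixed margin and proves (9).

Average (8) over $\xi$ and integrate in $\varepsilon$. Apply (9) with Fatou's lemma, and then let $\beta\to\infty$ using (7). ∎

### A.4 Proofs for Section 4

*Proof of Theorem 1.* Let $\mathcal M$ be the set of maximizers of $G(t,s;0)-c\sigma^2/2$. This objective vanishes at the origin, and $\ell(u)\le|u|$. By (6), $\mathcal M$ is nonempty and compact, and its points satisfy
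$$
\sigma^2\le C_K(1+\lambda+\delta). \tag{10}
$$
Let $D(t,s;\psi)$ be the right derivative of the convex function $\varepsilon\mapsto G(t,s;\varepsilon\psi)$ at zero. Lemma 4 and uniform approximation give, for every continuous $\psi$,
$$
D(t,s;\psi)\le\sup_{\nu\in\mathcal P(\mu,\sigma)}\nu(\psi)\qquad(t\ne0,\ s>0). \tag{11}
$$

**Step 1: every maximizer overfits.** Put
$$
m_\lambda=\mathbb E|\nabla\ell(V_{\lambda,\sqrt\lambda})|^2,\qquad\Gamma=\frac{\delta m_\lambda}{2c}.
$$
The function $m_\lambda$ is positive and continuous. It is asymptotic to $\lambda(K-1)/K^2$ at zero and tends to $c$ at infinity. Hence $m_\lambda\ge C_K^{-1}\min(\lambda,1)$.

Take $t=\sqrt\lambda$, and let $u_i^0$ be the scores at $s=0$. Convexity gives
$$
\frac1n\sum_i\ell(u_i)\ge\frac1n\sum_i\ell(u_i^0)+s\sum_rv_r\,\frac1n\sum_i\nabla\ell(u_i^0)\cdot g_{ir}.
$$
Given the $u_i^0$, the coefficient of $v$, projected on $\theta^\perp$, is an isotropic Gaussian vector. Its norm tends to $\sqrt{\delta m_\lambda}$. Choosing $s=\sqrt{\delta m_\lambda}/c$ yields
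$$
M(0,0)\ge\mathbb E\ell(V_{\lambda,\sqrt\lambda})-c\lambda/2+\Gamma.
$$
The quantity $\mathbb E\ell(V_{\mu,\sigma})-c\sigma^2/2$ is the population log-likelihood of the Gaussian mixture, up to a constant. By Gibbs' inequality, it is largest at $(t,s)=(\sqrt\lambda,0)$. Consequently,
$$
G(t,s;0)\ge\mathbb E\ell(V_{\mu,\sigma})+\Gamma\qquad\text{on }\mathcal M. \tag{12}
$$
In particular $s>0$ on $\mathcal M$, because $G(t,0;0)=\mathbb E\ell(V_{\mu,\sigma})$.

**Step 2: every maximizer has $\mu\le\tau\sigma^2$.** Fix $(t,s)\in\mathcal M$. Let $u_i$ be the scores of a maximizing direction in $G_n(t,s;0)$. For $a>1$, we have $\ell(au)\ge\ell(u)+(a-1)f(u)$. Hence
$$
(a-1)\limsup_n\mathbb E\frac1n\sum_if(u_i)\le G(at,as;0)-G(t,s;0)\le\frac c2(a^2-1)\sigma^2.
$$
Divide by $a-1$ and let $a\downarrow1$. Since $f=\ell+I$, we obtain
$$
c\sigma^2\ge G(t,s;0)+\liminf_n\mathbb E\frac1n\sum_iI(u_i). \tag{13}
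$$
As $\ell,I\ge0$, this and (12) give $\sigma^2\ge\Gamma/c$.

Suppose that $t>0$. The function $I$ is a continuous function of $q\in\Delta_K$, and
$$
-\varepsilon\,\mathbb E\frac1n\sum_iI(u_i)\le G_n(t,s;-\varepsilon I)-G_n(t,s;0).
$$
By (11) and Lemma 2(ii), the lower limit in (13) is at least $\mathbb EI(V_{\mu,\sigma})$. With (12), this gives $c\sigma^2\ge\mathbb Ef(V_{\mu,\sigma})+\Gamma$. Inequality (2) then forces
$$
\sigma^2-\mu\ge\frac{\Gamma}{1+\log K}.
$$
By (10), we get $\mu\le\tau\sigma^2$ if $c_K$ is small enough. For $t\le0$ the same inequality is immediate.

**Step 3: the derivative at every maximizer.** Let $\mathcal P^\star$ be the union of the families $\mathcal P(\mu,\sigma)$ with $\sigma^2\ge\Gamma/c$ and $\mu\le\tau\sigma^2$. Put $S(\psi)=\sup_{\nu\in\mathcal P^\star}\nu(\psi)$. We claim that $D(t,s;\psi)\le S(\psi)$ on $\mathcal M$ for polynomial $\psi$. For $t\neq0$, this follows from (11) and Step 2.

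Let $(0,s)\in\mathcal M$. Take a maximizing direction for $G_n(0,s;\varepsilon\psi)$ and move $t$ to $\pm b$. The first-order terms cancel when we average over the two signs, so
$$
G(0,s;\varepsilon\psi)\le\max_\pm G(\pm b,s;\varepsilon\psi)+Cb^2.
$$
Maximality gives $G(\pm b,s;0)\le G(0,s;0)+cb^2/2$. For small $b>0$, the cascade laws associated with $(\pm b,s)$ belong to $\mathcal P^\star$. Lemma 4 therefore yields
$$
G(0,s;\varepsilon\psi)-G(0,s;0)\le\varepsilon S(\psi)+C\varepsilon^2/b+Cb^2.
$$
Choosing $b=\varepsilon^{2/3}$ proves the claim.

**Step 4: back to the estimator.** For each $\varepsilon>0$, Lemma 3 and Definition 1 give
$$
\nu_n(\psi)\le\frac{M(\varepsilon\psi,0)-M(0,0)}\varepsilon+o_{\mathbb P}(1).
$$
Let $(t_\varepsilon,s_\varepsilon)$ attain $M(\varepsilon\psi,0)$. Along some sequence $\varepsilon\downarrow0$, these points converge to a point $(t,s)\in\mathcal M$. For any fixed $\varepsilon_1>\varepsilon$, convexity bounds the quotient above by
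$$
\frac{G(t_\varepsilon,s_\varepsilon;\varepsilon_1\psi)-G(t_\varepsilon,s_\varepsilon;0)}{\varepsilon_1}.
$$
Let $\varepsilon\downarrow0$ and then $\varepsilon_1\downarrow0$. Step 3 and uniform approximation give
$$
\nu_n(\psi)\le S(\psi)+o_{\mathbb P}(1)\qquad\text{for every continuous }\psi. \tag{14}
$$

Next take $\chi=\min\{1,\operatorname{dist}(\cdot,\mathcal M)\}$. The maximizers for $M(0,\varepsilon\chi)$ approach $\mathcal M$, so $M(0,\varepsilon\chi)-M(0,0)=o(\varepsilon)$. By Lemma 3, the coordinates $(\widehat t,\widehat s)$ of the estimator satisfy
$$
\operatorname{dist}\big((\widehat t,\widehat s),\mathcal M\big)\to0\quad\text{in probability}. \tag{15}
$$
Since $\Lambda_n(\widehat w)\to M(0,0)$, it follows that $n^{-1}\sum_i\ell(u_i(\widehat w))\le C+o_{\mathbb P}(1)$, with $C$ depending only on $(K,\lambda,\delta)$.

**Step 5: limit laws.** Let $\nu$ be a limit law. As a function of $Q$, $\ell$ equals $-K^{-1}\sum_k\log(KQ_k)$. This function is lower semicontinuous and infinite on the boundary of $\Delta_K$. Thus, almost surely, $\nu(\ell)\le C$ and the boundary has no mass.

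Apply (14) to a countable dense family. Almost surely, $\nu(\psi)\le S(\psi)$ for all continuous $\psi$. If $\psi$ depends only on $Q$ and has compact support in the interior, Lemma 2(iii) gives $S(\psi)\le C\|\psi\circ q\|_{L^2(H)}$. Hence $q^{-1}(Q)$ has a density with $L^2$ norm at most $C$.

Finally, let $\varphi\ge0$ be continuous and vanish on $\{Q_j\le Q_k\}$. Take
$$
\psi(y,Q)=\varphi(Q)\big(Q_k^\tau\,\mathbb I\{y=j\}-Q_j^\tau\,\mathbb I\{y=k\}\big).
$$
Lemma 2(i) gives $S(\psi)\le0$. So $\nu(\psi)\le0$ for all such $\varphi$, which is (1). ∎

*Proof of Corollary 1.* Let $\nu$ be a limit law and let $j$ be the top class of $Q$. Summing (1) over $k$, after rearranging, gives
$$
Q_j-\nu(Y=j\mid Q)\ge h(Q):=Q_j-\frac{Q_j^\tau}{\sum_kQ_k^\tau}.
$$
The function $h\circ q$ is continuous and positive on $H\setminus\{0\}$. By the bounds on $\nu(\ell)$ and on the density in Step 5, a deterministic compact subset of $H\setminus\{0\}$ carries all but $\alpha/2$ of the mass of $q^{-1}(Q)$. Let $h_0>0$ be the minimum of $h\circ q$ on that set.

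On any bin of mass at least $\alpha$, the integral of confidence minus correctness is then at least $\alpha h_0/2$. Ties and bin endpoints have no mass, so the bin mass and this integral are almost surely continuous functionals at $\nu$. The portmanteau theorem gives the claim with $\eta=\alpha h_0/4$. ∎

### A.5 Proof for Section 5

*Proof of Proposition 1.* Condition on $w$. By tightness, it suffices to treat deterministic sequences along which $\sigma_n\to\sigma\in(0,\infty)$ and $\langle\omega,\theta\rangle\to\mu$. Then $\tau_n\to\mu/\sigma^2$.

By the Lindeberg theorem and the law of large numbers, the empirical law of $(Y_i,u_i)_{i\in J}$ converges to the law of $(Y,V)$, where $V=\mu\bar e_Y+\sigma g$. The posterior of $Y$ given $V$ is $q(\mu V/\sigma^2)$, which proves calibration.

The fourth moments of the scores are bounded, so
$$
\frac1{|J|}\sum_{i\in J}|u_i|^2\to c\mu^2+(K-1)\sigma^2
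$$
in probability. Hence $\widehat\tau\to|\mu|/\sigma^2$. The statements about the approximate MLE follow from (10), (15) and Step 2 of the proof of Theorem 1. ∎
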